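# Revealing bits on a budget for rejection sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial of rejection sampling from an increasing function of $n$ variables examines $d=n+1$ uniform random numbers. We ask how many of their bits must be revealed if the trial has a hard budget and may return the wrong verdict with probability $\varepsilon$. We show that the worst-case answer is
$$d\log_2\Big(1+\frac{(1-2\varepsilon)\sqrt d}{\varepsilon\log_2 d}\Big)+O(d),$$
uniformly in $n\ge1$ and $0<\varepsilon<1/2$. For fixed $\varepsilon$, this is $\frac12n\log_2n-n\log_2\log_2n+O(n)$. The second term disappears if the choice of bits may not depend on the function. The same two terms give the logarithm of the number of boxes needed to approximate a bounded increasing density.

## I. Introduction

Suppose that we must say which of two independent uniform numbers in $[0,1)$ is larger after seeing only $2k$ of their binary digits. If we read $k$ digits of each, we find a tie with probability $2^{-k}$, and a guess is then wrong half of the time. Two more digits halve the chance of a mistake.

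Now take $d$ such numbers and ask whether their sum exceeds $d/2$. The unread digits mostly cancel, so a bounded number of digits per coordinate gives the right answer 99% of the time, however large $d$ is. One might expect every monotone question to behave like this. We show that this is false, and we find how many digits the hardest ones need.

### A. Rejection sampling

Given $f:[0,1)^n\to[0,1]$, von Neumann's method [1] draws independent uniform numbers $X_1,\dots,X_{n+1}$ and accepts the first $n$ if $X_{n+1}<f(X_1,\dots,X_n)$. An accepted point has density proportional to $f$. Devroye and Gravel [2] analyzed the method when the numbers are produced bit by bit, and Li and El Gamal [3] used related dyadic decompositions for distributed sampling.

Langevin and Waese-Perlman [4] considered increasing $f$. They proved that the optimal expected number of bits per trial is between $n+1$ and $2(n+1)^2$ in the worst case. Their algorithms never err and have no limit on the length of a run. A sampler with a fixed supply of bits per trial must sometimes guess instead.

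The best earlier bound that we know for this situation comes from the regular grid. The boundary of a monotone set crosses at most a fraction $d/m$ of the $m^d$ cells, so $d\lceil\log_2(d/\varepsilon)\rceil$ bits give error at most $\varepsilon$. This count is used in [4], in numerical approximation [5] and in learning theory [6].

### B. The setup

Throughout, $d=n+1\ge2$, $\log$ is in base 2, $|\cdot|$ is volume, and $X$ is uniform on $[0,1)^d$. We ignore null sets. Let $\mathcal F_n$ be the set of coordinatewise nondecreasing functions $[0,1)^n\to[0,1]$.

As in [4], a *cut* reveals the next unread binary digit of one coordinate. An algorithm with *budget* $b$ knows $f$, makes at most $b$ cuts adaptively, and then accepts or rejects. It is thus a decision tree of depth at most $b$. The points consistent with the revealed digits form a dyadic box, the *feasible box*, in which $X$ is conditionally uniform. The *error* is the probability of a wrong verdict. Computation is free.

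In [4], $f$ may not take the value 1. This makes no difference here, since we can pass to the limit in $(1-\delta)f$ and there are finitely many trees of depth at most $b$.

Flipping the digits of $X_d$ turns the acceptance region into $\{x:f(x_1,\dots,x_n)+x_d>1\}$. This is an *up-set*: together with $x$, it contains every $x'\ge x$. Every up-set $U$ arises in this way, by letting $f$ be the length of the section of $U$ in direction $d$. So our task is to decide membership in an arbitrary up-set or, equivalently, in its complement, a *down-set*.

### C. The problem and our results

For $0<\varepsilon<1/2$, let $\mathcal B(n,\varepsilon)$ be the least budget with which error at most $\varepsilon$ can be achieved for every $f\in\mathcal F_n$. Put
$$Q=\frac{(1-2\varepsilon)\sqrt d}{\varepsilon\log d}.$$
Theorem 1 in Section II and Theorem 2 in Section III show that, for an absolute constant $C$,
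$$d\log(1+Q)-Cd\ \le\ \mathcal B(n,\varepsilon)\ \le\ d\log(1+Q)+17d.$$
This determines the budget to within a constant number of bits per coordinate, in every dimension and at every error level. In particular:

- For fixed $\varepsilon$, the budget is $\frac12n\log n-n\log\log n+O_\varepsilon(n)$.
- For $\varepsilon\le1/4$, the budget is $d\log\frac{\sqrt d}{\varepsilon\log d}+O(d)$.
- With $O(n)$ bits, one can always beat a coin toss by order $(\log n)/\sqrt n$, and in general by no more.

Section IV shows that the term $n\log\log n$ is exactly what one gains by letting $f$ guide the cuts (Theorem 3). It also shows that, for a fixed total variation error, the first two terms are not an artifact of binary digits or of the rejection method (Theorem 4).

The proofs build on several known ideas. Proposition 1 is Friedgut's junta argument [7], applied through the binary expansion of [8] as Dinur and Friedgut did (see [9]). Hatami [10] has a version for trees that read whole coordinates. Bounding influences of monotone functions by first-level Fourier coefficients is classical; see [11] and the Haar version in [5]. The advantage $(\log n)/\sqrt n$ also occurs in weak learning of monotone Boolean functions [12], [13], and our treatment of $\varepsilon>1/4$ resembles the dichotomy in [13]. Our hard sets are a Poisson analogue of Talagrand's random monotone functions [14]. The main work is to show that they resist all adaptive algorithms at once, at every scale.

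### D. Preliminary results

We view a function $g:[0,1)^d\to\{-1,1\}$ as a function of countably many fair digits, with Walsh coefficients $\hat g(S)$. Let $\mathrm{Inf}_a$ be the probability that flipping digit $a$ changes $g$. Then
$$\sum_S|S|\hat g(S)^2=\sum_a\mathrm{Inf}_a,\qquad \sum_{S\ni a}3^{1-|S|}\hat g(S)^2\le \mathrm{Inf}_a^{3/2}.\tag{1}$$
The second statement is Bonami's inequality $\sum_S3^{-|S|}\hat u(S)^2\le\|u\|_{4/3}^2$ [15], applied to the discrete derivative of $g$ in digit $a$.

Next, let $\Pi$ be a Poisson process with finite intensity measure $\nu$. Let $F$ be a bounded function of point configurations with $\mathbb EF(\Pi)=0$, and let $\Delta_yF$ be the change in $F$ when a point $y$ is added. If $-h(y)\le\Delta_yF\le0$ always, then
$$\mathbb Ee^{sF(\Pi)}\le\exp\Big(\frac{s^2}2\int h^2\,d\nu\Big)\qquad(s\ge0).\tag{2}$$
This inequality is known (see [16]), and here is a short proof. Let $\Pi_u$ have intensity $u\nu$, and put $F_u(\pi)=\mathbb EF(\pi+\Pi_{1-u})$ and $\phi(u)=\mathbb Ee^{sF_u(\Pi_u)}$. For bounded $\Psi$ we have $\frac{d}{du}\mathbb E\Psi(\Pi_u)=\mathbb E\int\Delta_y\Psi(\Pi_u)\,\nu(dy)$. Therefore
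$$\phi'(u)=\mathbb E\Big[e^{sF_u}\int\big(e^{s\Delta_yF_u}-1-s\Delta_yF_u\big)\nu(dy)\Big]\le\phi(u)\,\frac{s^2}2\int h^2d\nu,$$
because $-h(y)\le\Delta_yF_u\le0$ and $e^z-1-z\le z^2/2$ for $z\le0$. Integrating from $\phi(0)=1$ gives (2).

If $\xi_1,\dots,\xi_N$ satisfy $\mathbb Ee^{s\xi_i}\le e^{s^2V/2}$ for $s\ge0$, then
$$\mathbb E\max(0,\xi_1,\dots,\xi_N)\le\sqrt{2V\ln(N+1)}.\tag{3}$$
Indeed, Jensen's inequality bounds the left side by $s^{-1}\ln(N+1)+sV/2$ for every $s>0$.

For $a>0$, we will need
$$\int_0^1\!\!\int_0^1e^{-a|u-u'|}\,du\,du'=\frac{2(a-1+e^{-a})}{a^2}\le\frac1{1+a/3}.\tag{4}$$
The inequality says that $\psi(a)=a^2-4a+6-(6+2a)e^{-a}$ is nonnegative. This holds since $\psi(0)=\psi'(0)=0$ and $\psi''(a)=2-2(1+a)e^{-a}\ge0$.

Finally, $Y=\sum_i(X_i-\frac12)$ has variance $d/12$ and a symmetric unimodal density bounded by 1.

## II. An upper bound for $\mathcal B(n,\varepsilon)$

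Fix an up-set $U$, and let $g$ equal $1$ on $U$ and $-1$ elsewhere. Call a segment *split* if both $U$ and its complement occupy a positive length of it. For a dyadic box $B$, let $I_i(B)$ be the probability that the segment of $B$ in direction $i$ through a uniform point of $B$ is split. Put $I(B)=\sum_iI_i(B)$.

Our algorithm has two stages. The first makes $I$ of the feasible box small on average. The second spends $d$ more cuts on the most influential digits. We begin with the second.

**Proposition 1.** *Starting from a feasible box $B$, at most $d$ further cuts suffice to guess $g(X)$ with conditional error at most $26\,I(B)/\log d$.*

*Proof.* Rescale $B$ to the unit cube, and write $I_i=I_i(B)$ and $I=I(B)$. If $I>\sqrt d/2$, the bound exceeds 1, so assume $I\le\sqrt d/2$.

On a split segment, $g$ changes sign at a single threshold. Flipping digit $j$ can change $g$ only within the dyadic interval of length $2^{1-j}$ that contains this threshold. Hence $\mathrm{Inf}_{(i,j)}\le2^{1-j}I_i$, and these bounds sum to $2I$.

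Reveal the digits in
$$J=\{(i,j):2^{1-j}I_i\ge d^{-1/2}\}.$$
They form an initial block of each coordinate, and there are at most $2I\sqrt d\le d$ of them. Let $g_J$ be the conditional expectation of $g$ given these digits. Guessing the sign of $g_J$ has error
$$\tfrac12\mathbb E(1-|g_J|)\le\tfrac12\mathbb E(1-g_J^2)=\tfrac12\sum_{S\not\subseteq J}\hat g(S)^2.$$
Let $m=\frac18\log_3d$. By (1), the sets with $|S|>m$ contribute at most $2I/m$ to the sum. The other sets contribute at most
$$3^m\sum_{a\notin J}\mathrm{Inf}_a^{3/2}\le3^md^{-1/4}\cdot2I=3^{-m}\cdot2I\le 2I/m.$$
So the error is at most $2I/m\le26I/\log d$. ∎

The first stage reads each coordinate somewhat like a floating-point number, with more precision near 0 and 1. For $x\in[0,1)$, let $r(x)$ be the length of the initial run of equal digits of $x$, capped at $\lceil\log d\rceil$. A number whose initial run has length exactly $r$ is at distance at least $2^{-r-1}$ from both 0 and 1. Thus
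$$2^{-r(x)}\le2\min(x,1-x)+1/d.\tag{5}$$

For $k\ge1$, the algorithm $RUN_k$ first reveals $k$ digits of every coordinate. Then, for $i=1,\dots,d$ in turn, it reveals $r(X_i)$ further digits of $X_i$. It stops early if it has used $5d$ further digits in total. This is a valid rule, because the first $k+j$ digits of $x$ determine whether $r(x)\le j$. It makes at most $(k+5)d$ cuts and does not depend on $U$.

Let $B(X)$ be its final feasible box. Let $\sigma_i=1$ if $X_i\ge1/2$ and $\sigma_i=-1$ otherwise, and put
$$\Sigma=\sum_i\sigma_i,\qquad G=\{|\Sigma|\le2\sqrt d\},\qquad\alpha=\mathbb E\big|\mathbb E[g(X)\mid\sigma_1,\dots,\sigma_d]\big|.$$

**Proposition 2.** *For every up-set $U$,*
$$\mathbb E\,I(B(X))\le3\cdot2^{-k}\sqrt d\qquad\text{and}\qquad\mathbb E[\mathbf 1_G\,I(B(X))]\le2^{-k}(8\alpha\sqrt d+2).$$

*Proof.* Fix $i$ and the vector $X_{-i}$ of the other coordinates. Along the resulting line, $g$ passes from $-1$ to $1$ at a threshold $T_i\in[0,1]$. Direct integration gives
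$$\mathbb E[g(X)\sigma_i\mid X_{-i}]=2\min(T_i,1-T_i).\tag{6}$$
The final boxes divide the line into intervals, of which at most one is split. Let $\lambda_i$ be its length, or 0 if there is none. We always have $\lambda_i\le2^{-k}$.

Suppose that $\sum_{j\ne i}r(X_j)\le4d$. Since $r\le d$, the algorithm stops early at no point of the line. Then (5) gives
$$\lambda_i\le2^{-k}\big(2\min(T_i,1-T_i)+1/d\big).$$
Uncapped run lengths are independent with mean 2 and variance 2. By Chebyshev's inequality, our supposition fails with probability at most $1/(2d)$.

Let $\chi:\mathbb R\to[0,1]$, and note that $\Sigma-\sigma_i$ depends only on $X_{-i}$. The last paragraph and (6) give
$$\sum_i\mathbb E[\chi(\Sigma-\sigma_i)\lambda_i]\le2^{-k}\big(\mathbb E[g(X)H]+\tfrac32\big),\qquad H=\sum_i\sigma_i\chi(\Sigma-\sigma_i).\tag{7}$$

Both $\mathbb E\,I_i(B(X))$ and $\mathbb E\lambda_i$ equal the probability that the segment of $B(X)$ through $X$ in direction $i$ is split. Taking $\chi=1$ and using $\mathbb E|\Sigma|\le\sqrt d$ proves the first claim.

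For the second claim, let $\chi(z)$ be 1 for $|z|\le3\sqrt d$, 0 for $|z|\ge6\sqrt d$, and linear in between. The event $G$ is a union of final boxes, and $\chi(\Sigma-\sigma_i)=1$ on $G$. So $\mathbb E[\mathbf 1_GI(B(X))]$ is at most the left side of (7). Grouping the terms of $H$ by the sign of $\sigma_i$ gives
$$H=\frac d2\big(\chi(\Sigma-1)-\chi(\Sigma+1)\big)+\frac\Sigma2\big(\chi(\Sigma-1)+\chi(\Sigma+1)\big).$$
Hence $|H|\le\sqrt d/3+6\sqrt d+1\le8\sqrt d$. Since $H$ depends only on the $\sigma_i$, we get $\mathbb E[g(X)H]\le8\alpha\sqrt d$. ∎

**Theorem 1.** *For all $n\ge1$ and $0<\varepsilon<1/2$,*
$$\mathcal B(n,\varepsilon)\le d\log(1+Q)+17d.$$

*Proof.* Let $k=\lceil\log(1+Q)\rceil+10$. Running $RUN_k$ and then the procedure of Proposition 1 takes at most $(k+6)d$ cuts, which is within the stated budget.

If $\varepsilon\le1/4$, then $\sqrt d/\log d\le2\varepsilon Q$. By Propositions 1 and 2, the error is at most
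$$78\cdot2^{-k}\sqrt d/\log d\le156\cdot2^{-k}Q\varepsilon\le\varepsilon.$$

Now let $\varepsilon>1/4$. If $\alpha\ge1-2\varepsilon$, the best guess from the first digits alone has error $(1-\alpha)/2\le\varepsilon$. Otherwise $\alpha\sqrt d/\log d\le Q/2$. In this case we run $RUN_k$, use Proposition 1 on $G$, and give the more likely verdict off $G$. The probability of erring on $G$ is at most
$$26\cdot2^{-k}(4Q+2)\le104/1024<1/8.$$
Chebyshev's inequality gives $\mathbb P(G^c)\le1/4$, so the probability of erring off $G$ is at most $1/8$. The total is less than $\varepsilon$. ∎

## III. A lower bound for $\mathcal B(n,\varepsilon)$

We construct a random down-set by removing orthants from the cube. Fix $\gamma>0$, and put
$$\theta=\frac\gamma{\sqrt d},\qquad t(x)=\theta\sum_i\Big(x_i-\frac12\Big),\qquad\Lambda(x)=e^{t(x)}\ln2.$$
Let $\Pi$ be a Poisson process on $(-\infty,1]^d$ with the finite intensity measure $\nu(dy)=\theta^d\Lambda(y)\,dy$. Then $\nu\{y:y\le x\}=\Lambda(x)$. Define
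$$D=\{x\in[0,1]^d:\text{no point }y\in\Pi\text{ satisfies }y\le x\},$$
and let $q(x)=\mathbb P(x\in D)=e^{-\Lambda(x)}$.

Membership in $D$ is uncertain on the slab $W=\{x\in[0,1]^d:|t(x)|\le1\}$. There we have $\Lambda\le2$ and $\min(q,1-q)\ge0.15$.

As a function of $t$, $q$ equals $1/2$ at 0 and has slope of size $\Lambda e^{-\Lambda}\le1/2$. Therefore $|q-\frac12|\le|t|/2$, and $\mathbf 1_W\min(q,1-q)\ge(1-|t|)/2$ everywhere. Since $\mathbb E|t(X)|\le\gamma/\sqrt{12}$, we obtain
$$\int_W\min(q,1-q)\ge\tfrac12-0.15\gamma.\tag{8}$$

A lucky point of $\Pi$ can remove a whole box from $D$. We show that the opposite deviation is extremely unlikely for large boxes. This one-sided control will be enough.

**Proposition 3.** *Let $B\subseteq[0,1]^d$ be an axis-parallel box with $|B|\ge v>0$, let $A\subseteq W$ be measurable, and put*
$$\xi(B,A)=\frac1{|B|}\int_{B\cap A}(\mathbf 1_D-q).$$
*Then $\mathbb Ee^{s\xi(B,A)}\le e^{s^2V/2}$ for all $s\ge0$, where $V=2(1+\theta v^{1/d}/6)^{-d}$.*

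*Proof.* The variable $\xi(B,A)$ has mean 0. Adding a point $y$ to $\Pi$ lowers it by an amount between 0 and
$$h(y)=|\{x\in B\cap A:x\ge y\}|/|B|.$$
Write $x\wedge x'$ for the coordinatewise minimum. By Fubini's theorem,
$$\int h^2d\nu=\frac1{|B|^2}\iint_{(B\cap A)^2}\Lambda(x\wedge x')\,dx\,dx'.$$
For $x,x'\in W$,
$$\Lambda(x\wedge x')=\sqrt{\Lambda(x)\Lambda(x')}\,e^{-\theta\|x-x'\|_1/2}\le2e^{-\theta\|x-x'\|_1/2}.$$
Let $\ell_1,\dots,\ell_d$ be the side lengths of $B$. Enlarging the domain of integration to $B^2$ and applying (4) gives
$$\int h^2d\nu\le2\prod_i(1+\theta\ell_i/6)^{-1}\le V.$$
The last step is Jensen's inequality for the convex function $u\mapsto\ln(1+e^u)$. Now apply (2). ∎

Fix an absolute constant $K\ge1$ such that $1+Ku/6\ge e^{61u}$ for $0\le u\le1$. Taking $u=(\log d)/d$ shows that
$$\theta v^{1/d}\ge\frac{K\log d}d\quad\Longrightarrow\quad V\le d^{-60}.\tag{9}$$

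**Proposition 4.** *Let $b\ge0$ be an integer with $2^{b/d}\le\gamma\sqrt d/(K\log d)$. There is a down-set for which every algorithm with budget $b$ has error greater than $1/(10\gamma)$ if $\gamma\ge1$, and greater than $1/2-\gamma/6$ if $\gamma<1$.*

*Proof.* We bound the error from below by a random variable that depends only on $\Pi$, and then take its expectation. By making unnecessary cuts, we may assume that every leaf of an algorithm is a box of volume $v=2^{-b}$. The hypothesis says that (9) applies.

Let $j\ge0$ be the least integer such that $L=\theta2^{-j}\le d^{12}$. Call a dyadic box of volume $v$ *short* if all its sides are at most $2^{-j}$, and *long* otherwise.

Consider any algorithm, chosen with full knowledge of $D$. Let $R$ be the union of the leaves on which it answers "in $D$", so that its error is $|R\triangle D|$. Write $R=R_{\rm sh}\cup R_{\rm lo}$ according to whether the leaves are short or long.

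*Short boxes.* The function $t$ varies by at most $dL\le d^{13}$ on a short box. Every short box that meets $W$ therefore lies in $W'=\{|t|\le2d^{13}\}$. Put
$$\Xi=\int_{W'}\max\big(\{0\}\cup\{\xi(B,W):B\text{ short},\ x\in B\}\big)\,dx.$$
Summing over the disjoint leaves in $R_{\rm sh}$ gives $|R_{\rm sh}\cap D\cap W|\le\int_{R_{\rm sh}\cap W}q+\Xi$. Consequently,
$$\begin{aligned}|(R_{\rm sh}\triangle D)\cap W|&=|D\cap W|+|R_{\rm sh}\cap W|-2|R_{\rm sh}\cap D\cap W|\\&\ge|D\cap W|-\int_W(2q-1)^+-2\Xi=:Z.\end{aligned}\tag{10}$$
Since $q-(2q-1)^+=\min(q,1-q)$, we have $\mathbb EZ=\int_W\min(q,1-q)-2\mathbb E\Xi$.

We now bound $\mathbb E\Xi$. If $b<jd$, there are no short boxes. Otherwise each point lies in $N=\binom{b-jd+d-1}{d-1}$ of them. The hypothesis implies $2^{b/d}\le\theta d$, so
$$N+1\le2^{b-jd+d}\le(2Ld)^d\le d^{14d}.$$
Thus $2\ln(N+1)\le d^8$. By Proposition 3, (3) and (9), the integrand of $\Xi$ has mean at most $d^{-26}$.

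Let $\omega=\min(1,1/\gamma)$. Since $Y$ has density at most 1, we have $|W'|\le\min(1,4d^{13}/\theta)\le d^{16}\omega$. Hence $\mathbb E\Xi\le d^{-10}\omega$, and
$$\mathbb EZ\ge\int_W\min(q,1-q)-0.01\,\omega/d.\tag{11}$$

If $j=0$, all boxes are short, and the error is at least $Z$.

*Long boxes.* Suppose that $j\ge1$, so that $L>d^{12}/2$. Let $W_0$ be the set of $x\in W$ for which some interval $[x_i,x_i+3/\theta]$ contains a multiple of $2^{-j}$. For each $i$, the offending values of $x_i$ have measure at most $3/L$. Given $X_i$, the event $X\in W$ has probability at most $2/\theta$. Therefore
$$|W_0|\le\frac{6d}{L\theta}\le\frac{12\,d^{-21/2}}\gamma\le\frac{0.01}\gamma.$$

A long leaf $B$ has a side, say in direction $i$, whose endpoints are multiples of $2^{-j}$. Translation by $3/\theta$ in direction $i$ maps $(B\cap W)\setminus W_0$ into $B\cap W_+$, where $W_+=\{2\le t\le4\}$. Summing over the leaves in $R_{\rm lo}$ gives
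$$|R_{\rm lo}\cap W|\le|W_0|+|R\cap W_+|\le|W_0|+|D\cap W_+|+|(R\triangle D)\cap W_+|.$$
Also, (10) implies $Z\le|(R\triangle D)\cap W|+|R_{\rm lo}\cap W|$. As $W$ and $W_+$ are disjoint,
$$|R\triangle D|\ge Z-|W_0|-|D\cap W_+|.\tag{12}$$
On $W_+$ we have $q\le2^{-e^2}<0.01$, and $|W_+|\le|W|$ by the unimodality of $Y$. So $\mathbb E|D\cap W_+|\le0.01|W|$.

*Taking expectations.* Let $\gamma\ge1$. Unimodality and Chebyshev's inequality give
$$|W|=\mathbb P(|Y|\le\sqrt d/\gamma)\ge\gamma^{-1}\,\mathbb P(|Y|\le\sqrt d)\ge0.9/\gamma.$$
By (11) and (12), whatever the value of $j$, the least error over all algorithms has mean at least
$$0.14|W|-0.02/\gamma>1/(10\gamma).$$

Let $\gamma<1$. Then $j=0$, and the hypothesis implies $\gamma\ge1/d$. By (8) and (11), the least error has mean at least $1/2-0.16\gamma>1/2-\gamma/6$.

In both cases, some realization of $D$ has the required property. ∎

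**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $0<\varepsilon<1/2$,*
$$\mathcal B(n,\varepsilon)\ge d\log(1+Q)-Cd.$$

*Proof.* Take $\gamma=(1-2\varepsilon)/(10\varepsilon)$. If $\gamma\ge1$, then $1/(10\gamma)>\varepsilon$. If $\gamma<1$, then $\varepsilon>1/12$, and so
$$1/2-\gamma/6>1/2-(1-2\varepsilon)/5>\varepsilon.$$
Hence $b=\mathcal B(n,\varepsilon)$ cannot satisfy the hypothesis of Proposition 4. This means that $2^{b/d}>Q/(10K)$. Since also $2^{b/d}\ge1$, we conclude that $1+Q\le(1+10K)2^{b/d}$. ∎

## IV. Oblivious algorithms and arbitrary boxes

Call an algorithm *oblivious* if its cuts may depend on the revealed digits but not on $f$. Its verdict may still depend on $f$. Both $RUN_k$ and the alternating order of cuts in [4] are of this kind.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. The least budget of an oblivious algorithm with error at most $\varepsilon$ on all of $\mathcal F_n$ is $\frac12n\log n+O_\varepsilon(n)$.*

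*Proof.* Suppose that $U$ occupies a fraction $p$ of a box $B$. Take two independent uniform points of $B$, and move from one to the other one coordinate at a time. This shows that $\min(p,1-p)\le2p(1-p)\le I(B)$. By Proposition 2, $RUN_k$ followed by the more likely verdict has error at most $3\cdot2^{-k}\sqrt d$. Choosing $k=\lceil\log(3\sqrt d/\varepsilon)\rceil$ gives the upper bound.

For the lower bound, fix a tree whose leaves have volume $v=2^{-b}$, and take $\gamma=1-2\varepsilon$. The computation in (10) applies to every labeling of the leaves, with $R$ in place of $R_{\rm sh}$ and with $\Xi$ replaced by $\sum_B|B|\,\xi(B,W)^+$, summed over the leaves. The tree does not depend on $\Pi$, so this sum has mean at most $\sqrt{2V}$, by (3) with $N=1$. Using (8), some $D$ forces an error of at least
$$1/2-0.15\gamma-2\sqrt{2V}.$$
For this to be at most $\varepsilon=(1-\gamma)/2$, we need $V\ge\gamma^2/100$. Bernoulli's inequality gives $V\le12\cdot2^{b/d}/(\gamma\sqrt d)$. Therefore $2^{b/d}\ge\gamma^3\sqrt d/1200$. ∎

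We now turn from the verdict to the distribution of the output. Suppose that a sampler chooses a box using at most $b$ random bits in its successful trial, and then returns a uniform point of that box. Its output is a mixture of at most $2^b$ uniform distributions on boxes. The next theorem applies to all such mixtures. The boxes may overlap and may have arbitrary real endpoints.

**Theorem 4.** *Fix $0<\delta<1/2$, and let $n\ge2$. Let $N(n,\delta)$ be the least $N$ such that every increasing probability density on $[0,1)^n$ bounded by 3 is within total variation distance $\delta$ of a mixture of at most $N$ uniform distributions on axis-parallel boxes. Then*
$$\log N(n,\delta)=\tfrac12n\log n-n\log\log n+O_\delta(n).$$

*Proof.* Given such a density $\varphi$, apply Theorem 1 to $f=\varphi/3$ with $\varepsilon=\delta/3$. The true acceptance region $U$ has volume $1/3$. The algorithm accepts on a union $R$ of at most $2^{\mathcal B(n,\varepsilon)}$ disjoint boxes. The uniform distributions on $U$ and $R$ are at distance
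$$1-\frac{|U\cap R|}{\max(|U|,|R|)}\le\frac{|U\triangle R|}{|U|}\le\delta.$$
Projecting onto the first $n$ coordinates gives the upper bound.

For the lower bound, we may assume that $n$ is large in terms of $\delta$. Choose $0<\beta\le1/10$ such that
$$1-6\beta-e^\beta(1/2+2\beta)>\delta.$$
Construct $D$ as in Section III, in dimension $n$ and with $\gamma=\beta^2$. Put
$$v=\Big(\frac{K\log n}{\beta^2\sqrt n}\Big)^n,\qquad A=\{|t|\le\beta\}.$$
Then $V\le n^{-60}$ by (9). Moreover, $q\le1/2+\beta$ on $A$, and $|A^c|\le\beta$ by Chebyshev's inequality.

Let $m=\lceil2n/(\beta v)\rceil$, so that $\ln m=O_\delta(n\log n)$. Consider the boxes of volume at least $v$ whose endpoints are multiples of $1/m$. By Proposition 3 and Markov's inequality, the probability that one of them has $\xi(B,A)>\beta$ is at most
$$m^{2n}\exp(-\beta^2n^{60}/2),$$
which tends to 0. Also $\mathbb E|D|\ge0.49$ by (8), so $|D|\ge1/3$ with probability at least $1/5$. Fix a realization with $|D|\ge1/3$ in which all these boxes have $\xi(B,A)\le\beta$.

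Any box $B$ of volume at least $v$ has all sides at least $v$. Rounding its endpoints outward to multiples of $1/m$ multiplies its volume by at most $(1+\beta/n)^n\le e^\beta$. It follows that
$$|B\cap D\cap A|\le e^\beta(1/2+2\beta)|B|.\tag{13}$$

Let $\rho$ be a mixture of at most $\beta/v$ uniform distributions on boxes. Those of its boxes with volume less than $v$ cover a volume of at most $\beta$. Remove them from $D\cap A$ to obtain a set $T$. The uniform distribution on $D$ gives $T$ mass at least $1-6\beta$, whereas $\rho(T)\le e^\beta(1/2+2\beta)$ by (13). The two distributions are therefore at distance greater than $\delta$.

After the reflection $x_i\mapsto1-x_i$ in every coordinate, $\mathbf 1_D/|D|$ is an increasing density bounded by 3. Thus $N(n,\delta)>\beta/v$, which is the desired bound. ∎

## V. Conclusion

We have determined, to within $O(n)$ bits, the budget that a trial of rejection sampling needs in order to reach any given error on increasing functions. At a fixed error level, the hardest functions require about $\frac12\log n$ digits per coordinate. Letting the function guide the cuts saves $\log\log n+O(1)$ of them.

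Two questions remain open. The first is to find the coefficient of the linear term. The second concerns computation: our algorithm uses exact influences and conditional probabilities, and we have not bounded the number of evaluations of $f$ that would be needed to estimate them.
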